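\documentclass{article}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bt}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bh}{\hat{\boldsymbol{\beta}}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bee}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\btt}{\boldsymbol{t}}
\newcommand{\bbh}{\boldsymbol{h}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bV}{\boldsymbol{V}}
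\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\0}{\boldsymbol{0}}
\newcommand{\nl}{\mathcal{L}_n}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{\bf Stein-Type Estimation in Elliptical Regression:\\ A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\it Abstract:} In the model $\by=\bX\bb+\be$ with
elliptically contoured errors, we give a short proof of the necessary
and sufficient condition for the Stein-type estimator to dominate
generalized least squares and to be minimax. This is the main theorem
of Arashi, Saleh and Tabatabaey (2012), after restoring a factor
$(q-2)/q$ without which the statement is false. The risk is obtained
from one derivative of a function of one real variable. The errors need
only have finite variance.
\par

\vspace{9pt} \noindent {\it Key words and phrases:} Elliptically
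contoured distribution, Linear restriction, Minimaxity, Polar
coordinates, Stein-type shrinkage estimator.
\par
\end{quotation}

\section{Introduction}
In {\it multiple regression} one often has a linear restriction on the
coefficients that is plausible but not certain. A Stein-type estimator
moves the least squares estimate toward the restriction, and can lower
the risk whether or not the restriction is true.

We work with the model
\begin{equation}\label{model}
\by=\bX\bb+\be,
\end{equation}
in which $\bX$ is a fixed $n\times p$ matrix of rank $p<n$ and
$\bb\in\mathbb{R}^p$ is unknown. The error has an elliptically contoured
distribution (ECD) with finite, non-zero covariance:
\begin{equation}\label{ecd}
E(e^{i\btt'\be})=\psi(\sigma^2\btt'\bV\btt),\qquad
Cov(\be)=\sigma_{\be}^2\bV,\qquad 0<\sigma_{\be}^2<\infty,
\end{equation}
where $\bV$ is known and positive definite and
$\sigma_{\be}^2=-2\psi'(0)\sigma^2$. Thus $\bV^{-1/2}\be$ is
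{\it spherical}, that is, its law is invariant under orthogonal maps.
The suspected restriction is $\bH\bb=\bbh$, where $\bH$ is $q\times p$ of
rank $q\geq3$. Throughout, $m=n-p$.

Arashi, Saleh and Tabatabaey (2012, Theorem 4.1) consider which shrinkage
constants give dominance and minimaxity, and which one is best. Their
errors are signed mixtures of normal laws with finite covariance, a
subclass of \eqref{ecd}. The normal case goes back to James and Stein
(1961). That the same constants serve beyond normality is due to
Srivastava and Bilodeau (1989), Cellier et al.\ (1989) and Cellier and
Fourdrinier (1995).

The difficulty lies in the cross term of the risk. The existing
treatments are as follows; for (b)--(d) we rely on the account in
Brandwein and Strawderman (2012, Section 4).
\begin{enumerate}
\item[(a)] Srivastava and Bilodeau (1989), and after them Arashi et al.\
(2012), integrate normal-theory identities against a signed measure.
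This requires a mixture representation, and the sign of the resulting
integral must be controlled.
\item[(b)] When the errors have a density, one introduces the tail
integral of its generator and applies Green's theorem twice, once in
the estimate and once in the residual. See also Kubokawa and Srivastava
(2001) and Maruyama and Strawderman (2008, Theorem 2.1).
\item[(c)] Cellier and Fourdrinier (1995) condition on the length of
the error and use Stokes' theorem. No density is needed.
\item[(d)] An argument of Fourdrinier, Strawderman and Wells starts from
the normal case, passes to almost every sphere by completeness, and then
to every sphere by a continuity argument.
\end{enumerate}
Routes (b)--(d) apply a multivariate integration by parts, in the manner
of Stein (1981), to the singular field $\bw/\|\bw\|^2$. For a full proof
one must also verify that this field is weakly differentiable and that
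the expectations involved exist.

Our purpose is a proof that needs none of this apparatus. We keep the
conditioning step of (c), and then observe that along each ray from the
shrinkage target the required integrand is the exact derivative of a
function vanishing at both ends. Polar coordinates about the target were
used by Hwang and Casella for coverage probabilities (see Casella and
Hwang, 2012, Appendix A); we have not seen them used for the present risk
identity. We also prove, rather than quote, that least squares is minimax.

Section 2 defines the estimators, and Section 3 states the two lemmas
on their risks. The theorem and the correction to its earlier statement
are in Section 4. Section 5 has some closing comments, and the two lemmas
and the theorem are proved in the Appendix.

\section{Estimators and Test Statistic}
Put $\bC=\bX'\bV^{-1}\bX$ and $\bV_1=(\bH\bC^{-1}\bH')^{-1}$. The
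generalized least squares (GLS) estimator and its restricted version are
\begin{equation}
\bt=\bC^{-1}\bX'\bV^{-1}\by,\qquad
\bh=\bt-\bC^{-1}\bH'\bV_1(\bH\bt-\bbh).
\end{equation}
The residual mean square and the statistic for testing $\bH\bb=\bbh$ are
\begin{equation}
S^2=\frac{(\by-\bX\bt)'\bV^{-1}(\by-\bX\bt)}{m},\qquad
\nl=\frac{(\bH\bt-\bbh)'\bV_1(\bH\bt-\bbh)}{qS^2}.
\end{equation}
For a real constant $d^*$, the Stein-type estimator is
\begin{equation}\label{stein}
\bh^S=\bt-d^*\nl^{-1}(\bt-\bh),
\end{equation}
where $\nl^{-1}$ is read as $0$ if $S=0$ or $\bH\bt=\bbh$.

\section{Quadratic Risk of the Estimators}
Write $\|\btt\|_C^2=\btt'\bC\btt$, and let $\|\cdot\|$ be the Euclidean
norm. The risk of an estimator $\bb^*$ is
\begin{equation}\label{risk}
R(\bb^*;\bb)=E\|\bb^*-\bb\|_C^2 .
\end{equation}
Since $\bt$ is unbiased with covariance $\sigma_{\be}^2\bC^{-1}$, its risk
is the constant $p\sigma_{\be}^2$.

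For $\bh^S$ we use the usual canonical coordinates. Let
$\bA=\bV_1^{1/2}\bH\bC^{-1}\bX'\bV^{-1/2}$, and let the $m$ rows of $\bB$
be an orthonormal basis of the orthogonal complement of the column space
of $\bV^{-1/2}\bX$. Set
\[
\bee=\bV^{-1/2}\be,\qquad \bz=\bA\bee,\qquad \bu=\bB\bee,\qquad
\bet=\bV_1^{1/2}(\bH\bb-\bbh).
\]
As $\bA\bA'=\bI_q$, $\bB\bB'=\bI_m$ and $\bA\bB'=\0$, the vector
$(\bz,\bu)$ is spherical in $\mathbb{R}^{q+m}$. Moreover
$\bz=\bV_1^{1/2}\bH(\bt-\bb)$ and $\by-\bX\bt=\bV^{1/2}\bB'\bu$. With
$\bw=\bet+\bz=\bV_1^{1/2}(\bH\bt-\bbh)$, we therefore have
\[
\nl^{-1}=\frac{q\|\bu\|^2}{m\|\bw\|^2},\qquad
\|\bt-\bh\|_C^2=\|\bw\|^2,\qquad
(\bt-\bb)'\bC(\bt-\bh)=\bz'\bw .
\]
Expanding the square gives
\begin{equation}\label{loss}
\|\bh^S-\bb\|_C^2-\|\bt-\bb\|_C^2=a^2\|\bg\|^2-2a\,\bz'\bg,\qquad
a=\frac{qd^*}{m},\quad \bg=\frac{\|\bu\|^2}{\|\bw\|^2}\,\bw,
\end{equation}
with $\bg=\0$ when $\bw=\0$. The first lemma evaluates the cross term.

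\begin{lem}\label{cross}
For every $\bet\in\mathbb{R}^q$ we have $0<E\|\bg\|^2<\infty$ and
\[
E(\bz'\bg)=c\,E\|\bg\|^2,\qquad c=\frac{q-2}{m+2}.
\]
\end{lem}

The second says that the GLS estimator is minimax. The fact is classical,
as is the device of averaging the risk over large sets (Girshick and
Savage, 1951).

\begin{lem}\label{lower}
For fixed $\sigma$ and $\psi$, every estimator $\bb^*$ satisfies
$\sup_{\bb}R(\bb^*;\bb)\geq p\sigma_{\be}^2$.
\end{lem}

Both proofs are given in the Appendix.

\section{Comparison}
We now compare $\bh^S$ with $\bt$. Minimaxity refers to the supremum of
the risk over $\bb$, for any fixed $\sigma$ and $\psi$. The theorem and
its proof are unchanged if the supremum is also taken over $\sigma$ and
$\psi$, with the loss divided by $\sigma_{\be}^2$. (Without this division,
Lemma \ref{lower} would make every such supremum infinite.)

\begin{thm}\label{main}
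Assume \eqref{model} and \eqref{ecd}, and let
\[
d=\frac{q-2}{q}\cdot\frac{m}{m+2}.
\]
For $d^*\neq0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $R(\bh^S;\bb)\leq R(\bt;\bb)$ for all $\bb$;
\item[(ii)] $\bh^S$ is minimax;
\item[(iii)] $0<d^*\leq 2d$.
\end{enumerate}
The inequality in (i) is strict at every $\bb$ if $0<d^*<2d$, and is an
equality if $d^*=2d$. For every $\bb$, $\sigma$ and $\psi$, the unique
constant of smallest risk is $d^*=d$.
\end{thm}

The proof is deferred to the Appendix.

\begin{rem}
Theorem 4.1 of Arashi et al.\ (2012) gives the range
$0<d^*\leq 2m/(m+2)$ and the optimum $m/(m+2)$. By Theorem \ref{main},
these are exactly the right constants for the estimator
$\bt-d^*\frac{q-2}{q}\nl^{-1}(\bt-\bh)$. For the estimator \eqref{stein}
printed there they are wrong, as a direct check shows.

Take normal errors with $\sigma_{\be}=1$ and $\bH\bb=\bbh$. Then
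$\bw=\bz$, and $\|\bz\|^2$ and $\|\bu\|^2$ are independent $\chi^2_q$ and
$\chi^2_m$ variables. The mean of \eqref{loss} is thus
\[
a^2\,\frac{m(m+2)}{q-2}-2am .
\]
At $d^*=2m/(m+2)$ this equals $8qm/\{(q-2)(m+2)\}>0$. For $q=3$ even the
stated optimum is worse than GLS, by $3m/(m+2)$.

The discrepancy comes from the cross term in their Appendix, whose
coefficient $2q^2$ should be $2q(q-2)$. The constant $d$ that they adopt
in their Section 2 agrees with Theorem \ref{main}.
\end{rem}

\section{Concluding Remarks}
The risk comparison rests on the single derivative \eqref{ray} below.
The constant $(q-2)/(m+2)$ is the ratio of the two exponents in the
function differentiated, $\|\bw\|^{q-2}\|\bu\|^{m+2}$, and $q\geq3$ is
the condition for this function to vanish at $\bw=\0$. The polar Jacobian
absorbs the singularity of the estimator, so that only bounded functions
are integrated over bounded intervals. This is why the proof needs no
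weak derivatives, divergence theorem or approximation. Finiteness of the
risk comes out of the same identity.

The argument applies to every ECD with finite variance, including those
with no density or no mixture representation. It is tailored to
shrinkage along rays, whereas methods (b)--(d) also treat general weakly
differentiable shrinkage fields.

\section{Appendix}
\textbf{Proof of Lemma \ref{cross}}\\
Let $E_\rho$ denote expectation given $\|\bz\|^2+\|\bu\|^2=\rho^2$. If
$\rho=0$ then $\bg=\0$, so let $\rho>0$. Given its length, a spherical
vector is uniform on the sphere (Fang et al., 1990, Chapter 2), and so
has the law of $\rho\bN/\|\bN\|$ with $\bN$ standard normal. Hence,
conditionally, $\bz$ is spherical and $\|\bz\|^2/\rho^2$ is
Beta$(q/2,m/2)$. Equivalently, $\bw$ has a density proportional to
$s^{m/2-1}$ on the ball $\{s>0\}$, where
\[
s=\rho^2-\|\bw-\bet\|^2=\|\bu\|^2 .
\]

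Write $\bw=r\bom$ with $r>0$ and $\|\bom\|=1$. The conditional law of
$\bw$ is then proportional to $s^{m/2-1}r^{q-1}\,dr\,d\bom$. For fixed
$\bom$,
\[
\frac{\partial s}{\partial r}=-2\bz'\bom,\qquad
\|\bg\|^2=\frac{s^2}{r^2},\qquad
\bz'\bg=\frac{s}{r}\,\bz'\bom,
\]
and the product rule gives
\begin{equation}\label{ray}
\frac{\partial}{\partial r}\left(r^{q-2}s^{m/2+1}\right)
=\left\{(q-2)\|\bg\|^2-(m+2)\,\bz'\bg\right\}s^{m/2-1}r^{q-1}.
\end{equation}
The two terms on the right are constant multiples of $r^{q-3}s^{m/2+1}$
and $r^{q-2}s^{m/2}\bz'\bom$, so both are bounded on the ball. A ray that
meets the ball does so in an interval, at each end of which $r=0$ or
$s=0$. The integral of \eqref{ray} over this interval is therefore zero.
Integrating over $\bom$, we obtain
\begin{equation}\label{cond}
E_\rho(\bz'\bg)=c\,E_\rho\|\bg\|^2,\qquad 0<E_\rho\|\bg\|^2<\infty .
\end{equation}

It follows that
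$0\leq E_\rho\|\bz-c\bg\|^2=E_\rho\|\bz\|^2-c^2E_\rho\|\bg\|^2$. Thus
$E\|\bg\|^2\leq c^{-2}E\|\bz\|^2<\infty$, so $\bz'\bg$ is integrable and
\eqref{cond} may be averaged over $\rho$. Finally $E\|\bg\|^2>0$, because
$\sigma_{\be}^2>0$ implies $P(\rho>0)>0$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Lemma \ref{lower}}\\
Since $\by=\bX\bt+\bV^{1/2}\bB'\bu$, we may write
$\bb^*=\bt+\bff(\bt,\bu)$. Let
$\bxi=\bt-\bb=\bC^{-1}\bX'\bV^{-1/2}\bee$. The reflection
$\bee\mapsto(2\bB'\bB-\bI_n)\bee$ sends $(\bxi,\bu)$ to $(-\bxi,\bu)$, so
these two pairs have the same law, which does not involve $\bb$.

Let $K_T=\{\btt:\|\btt\|_C\leq T\}$. By Tonelli's theorem and the
substitutions $\btt=\bb\pm\bxi$,
\begin{align*}
\int_{K_T}R(\bb^*;\bb)\,d\bb
&=\frac12\sum_{\pm}E\int_{K_T\pm\bxi}\|\bff(\btt,\bu)\pm\bxi\|_C^2\,d\btt\\
&\geq E\left[\|\bxi\|_C^2\,\mathrm{vol}\left(K_{T-\|\bxi\|_C}\right)\right].
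\end{align*}
The inequality holds because both translates contain $K_{T-\|\bxi\|_C}$
and $\frac12\sum_\pm\|\bff\pm\bxi\|_C^2=\|\bff\|_C^2+\|\bxi\|_C^2$.
Dividing by $\mathrm{vol}(K_T)$ gives
\[
\sup_{\bb}R(\bb^*;\bb)\geq
E\left[\|\bxi\|_C^2\left(1-\|\bxi\|_C/T\right)_+^p\right].
\]
As $T\to\infty$, the right side increases to
$E\|\bxi\|_C^2=p\sigma_{\be}^2$. \hfill$\Box$

\medskip\noindent
\textbf{Proof of Theorem \ref{main}}\\
Take expectations in \eqref{loss}. Since $d=mc/q$, Lemma \ref{cross} gives
\begin{equation}
R(\bh^S;\bb)=p\sigma_{\be}^2+\frac{q^2}{m^2}\,d^*(d^*-2d)\,E\|\bg\|^2,
\end{equation}
where $E\|\bg\|^2$ is positive, finite and free of $d^*$. The quadratic
$d^*(d^*-2d)$ is negative exactly on $(0,2d)$, vanishes at the end points,
and has its only minimum at $d$. This proves the equivalence of (i) and
(iii), and the assertions about strictness and the best constant. By
Lemma \ref{lower}, the minimax risk is $p\sigma_{\be}^2$, the constant risk
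of $\bt$. Hence (i) and (ii) are equivalent. \hfill$\Box$

\section*{References}
\newcommand{\entry}{\par\smallskip\noindent\hangindent=25pt\relax}

\entry Arashi, M., Saleh, A. K. Md. E. and Tabatabaey, S. M. M. (2012).
Regression model with elliptically contoured errors. arXiv:1203.4427.

\entry Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation
for spherically symmetric distributions: recent developments.
{\em Statist. Sci.}, {\bf 27}, 11--23.

\entry Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence
procedures. {\em Statist. Sci.}, {\bf 27}, 51--60.

\entry Cellier, D. and Fourdrinier, D. (1995). Shrinkage estimators under
spherical symmetry for the general linear model.
{\em J. Multivariate Anal.}, {\bf 52}, 338--351.

\entry Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust
shrinkage estimators of the location parameter for elliptically symmetric
distributions. {\em J. Multivariate Anal.}, {\bf 29}, 39--52.

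\entry Fang, K. T., Kotz, S. and Ng, K. W. (1990). {\em Symmetric
Multivariate and Related Distributions}. Chapman and Hall, London.

\entry Girshick, M. A. and Savage, L. J. (1951). Bayes and minimax
estimates for quadratic loss functions. {\em Proc. Second Berkeley Symp.
Math. Statist. Probab.}, 53--73.

\entry James, W. and Stein, C. (1961). Estimation with quadratic loss.
{\em Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, {\bf 1},
361--379.

\entry Kubokawa, T. and Srivastava, M. S. (2001). Robust improvement in
estimation of a mean matrix in an elliptically contoured distribution.
{\em J. Multivariate Anal.}, {\bf 76}, 138--152.

\entry Maruyama, Y. and Strawderman, W. E. (2008). An extended class of
minimax generalized Bayes estimators of regression coefficients.
arXiv:0803.1276.

\entry Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under
elliptical distributions. {\em J. Multivariate Anal.}, {\bf 28}, 247--259.

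\entry Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. {\em Ann. Statist.}, {\bf 9}, 1135--1151.

\end{document}
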